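\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\inv}{\mathrm{inv}}

\begin{document}
\title{How Many Spurious Local Minima Can Be Prescribed\\ in Nonconvex Matrix Recovery?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Josz, Sojoudi and Lavaei proved that any point $x\in\R^n$ off the line through the ground truth $z$ is a spurious local minimum of some rank-1 instance of matrix recovery with the restricted isometry property (RIP). Their instance is built for that one point. We determine how many points a single instance can serve. Rotate $x$ at random about $z$ to obtain $N$ copies. If $x^Tz\ne0$, then $N=cn^2$ copies can all be made strict spurious local minima, with an RIP constant $\delta<1$ that does not depend on $n$. If $x^Tz=0$, then the number rises to $cn^3$. Both orders are optimal, even among operators without RIP. In the orthogonal case we also find the exact RIP threshold. For $\|x\|\ge\|z\|$, prescribing $cn^3$ strict local minima has the same threshold as prescribing one critical point. For $\|x\|=\|z\|/\sqrt2$, the threshold lies strictly between the one-point value $1/2$ and $0.53$.
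\end{abstract}

\section{Introduction}

In rank-1 matrix recovery, we observe the image of an unknown matrix $zz^T$ under a linear map $\cA$ from the symmetric matrices $\Sym^n$ to a Euclidean space. The nonconvex approach applies local search to
\begin{equation}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)=\|\cA(xx^T-zz^T)\|^2.\label{eq:prob}
\end{equation}
A point is \emph{spurious} if $f(x)>0$. It is \emph{second-order critical} if $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$. As in~\cite{ZJSL}, we call it a \emph{strict local minimum} if $\nabla f(x)=0$ and $\nabla^2f(x)\succ0$. The standard way to exclude spurious local minima is to assume that $\cA$ nearly preserves the norms of low-rank matrices.

\begin{defn}[Restricted isometry property]
The map $\cA$ satisfies $(r,\delta)$-RIP, where $0\le\delta<1$, if after a fixed rescaling
\[
(1-\delta)\|M\|_F^2\le\|\cA(M)\|^2\le(1+\delta)\|M\|_F^2\qquad\text{for all }M\in\Sym^n\text{ of rank at most }r.
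\]
\end{defn}

Under $(2,\delta)$-RIP with $\delta<1/2$, there are no spurious second-order critical points~\cite{ZSL}. This bound is sharp, and it improves on the earlier guarantees of~\cite{BNS,GJZ}. When $\delta$ is allowed to be larger, almost no location is safe.

\begin{thm}[Zhang, Josz, Sojoudi and Lavaei~\cite{ZJSL}]\label{thm:old}
For any linearly independent $x,z\in\R^n$, some RIP operator makes $x$ a strict spurious local minimum of (\ref{eq:prob}). Its RIP constant is bounded below $1$ in terms of $\rho=\|x\|/\|z\|$ and the angle $\phi$ between $x$ and $z$.
\end{thm}

\subsection{How many points at once?}

Theorem~\ref{thm:old} chooses the operator after seeing the point. It therefore says little about how much freedom there is in the landscape of one operator. The natural next step is to present several points and ask for an operator that traps local search at all of them.

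\textbf{How many unrelated points can be made spurious local minima of a single instance, and how much restricted isometry must be given up to do so?}

Some restriction on the points is necessary. For example, $f$ has at most one strict local minimum on each ray from the origin. We keep the two parameters $\rho,\phi$ of Theorem~\ref{thm:old} arbitrary and choose everything else at random. A \emph{random copy} of $x$ is the image of $x$ under a uniformly random orthogonal map that fixes $z$.

\subsection{Our results}

The following operator shows that one instance can act on many points.

\begin{example}\label{exa}
Let $z=(1,0,\ldots,0)$, and choose $\cA$ so that
\[
\|\cA(M)\|^2=\tfrac16(3m+\tr Y)^2+\tfrac13\|Y\|_F^2+2\|v\|^2\qquad\text{for }M=\begin{bmatrix}m&v^T\\ v&Y\end{bmatrix}.
\]
This operator satisfies $(2,1/\sqrt2)$-RIP in every dimension; it is the case $\lambda=1$ in the proof of Proposition~\ref{prop:values}. At every unit vector $x\perp z$, we have $f(x)=1$, $\nabla f(x)=0$ and $\nabla^2f(x)=4xx^T$.
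\end{example}

The critical points in Example~\ref{exa} are degenerate, and they rely on a right angle between $x$ and $z$. Our main result covers strict local minima and every angle.

\begin{thm}[Informal]\label{thm:informal}
Let $x,z\in\R^n$ be linearly independent. The number of independent random copies of $x$ that can be strict spurious local minima of one instance of (\ref{eq:prob}) is
\[
\Theta(n^2)\quad\text{if }x^Tz\ne0,\qquad\qquad\Theta(n^3)\quad\text{if }x^Tz=0.
\]
The lower bounds are achieved under $(2,\delta)$-RIP, with $\delta<1$ depending only on $\rho$ and $\phi$. The upper bounds hold for all linear operators.
\end{thm}

The formal statement is Theorem~\ref{thm:count}. The order $n^3$ is what a count of parameters would predict, since $f$ has $\Theta(n^4)$ coefficients and each point imposes $n$ equations. At every angle other than $\pi/2$, the prediction is too large by a factor of $n$. The obstruction comes from the fact that $f$ is a sum of squares.

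For orthogonal points, Theorem~\ref{thm:delta} answers the second half of the question. It identifies the exact RIP threshold as the value of a convex problem in five coefficients. When $\rho\ge1$, this value is $\rho^2/\sqrt{1+\rho^4}$. For instance, take $cn^3$ random vectors orthogonal to $z$ and of the same length as $z$. If $\delta<1/\sqrt2$, then none of them can be a critical point. If $\delta>1/\sqrt2$, then all of them can be strict local minima together.

\subsection{Related work}

\textbf{One prescribed point.} The optimality conditions of (\ref{eq:prob}) are linear in $\cA^T\cA$. This observation of~\cite{ZJSL} was developed into an exact convex formulation in~\cite{ZSL}. It led to sharp thresholds for higher ranks and for overparameterized factorizations~\cite{Z21}, and McRae and Zhang~\cite{MZ} have recently obtained sharp thresholds and counterexamples for the nonconvex matrix LASSO. These works decide when some spurious point can exist, and their counterexamples prescribe one point up to symmetry. We know of no earlier result on how many generic points can be prescribed.

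\textbf{Many points in special position.} Yalcin et al.~\cite{YZLS} constructed matrix completion instances with exponentially many spurious local minima; see~\cite{MMLS} for an RIP version. The locations of those minima are dictated by the sign patterns of the construction. Our upper bounds show that such numbers are out of reach for randomly placed points.

\textbf{Interpolation at random points.} Our constructions use a tensor with prescribed random eigenvectors. Similar objects appear as dual certificates for the tensor nuclear norm. Kivva and Potechin~\cite{KP} build these, with a sharp norm bound, for $d^{k/2}/\operatorname{polylog}d$ asymmetric components of order $k$ in dimension $d$. The order $d^{k-1}$ that we need is familiar from approximate storage in associative memories~\cite{Newman}. Ellipsoid fitting~\cite{BMMP,CPTX} is a related problem in which values are prescribed but gradients are not. These results do not give the statement we need, so we prove it in the Appendix. The proof runs a martingale inside the kernel of the constraints already satisfied, a device that we borrow from discrepancy theory~\cite{LM}.

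\subsection*{Notation}

By scaling and rotating, we take $z=(1,0)\in\R\times\R^d$, where $d=n-1$. Random copies of $x$ then have the form
\[
x_i=(t,sy_i),\qquad t=\rho\cos\phi,\quad s=\rho\sin\phi>0,
\]
where $y_1,y_2,\ldots$ are independent uniform unit vectors in $\R^d$. We always write $m,v,Y$ for the blocks of $M\in\Sym^n$, as in Example~\ref{exa}. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

For a symmetric tensor $T$ of order $k$, we write $Ty^j$ for its contraction with $j$ copies of $y$, and $T(y)=Ty^k$. Its injective norm $\|T\|_\inj$ is the maximum of $\langle T,u_1\otimes\cdots\otimes u_k\rangle$ over unit vectors. ``With high probability'' means with probability tending to $1$ as $n\to\infty$, with $\rho$ and $\phi$ fixed.

\section{Key idea: Spurious local minima via tensor interpolation}

The objective depends on $\cA$ only through the quadratic form $Q(M)=\|\cA(M)\|^2$, and every positive semidefinite form on $\Sym^n$ arises in this way. Write $Q(\cdot,\cdot)$ for the associated bilinear form, and let $E=xx^T-zz^T$. Then
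\begin{align}
\langle\nabla f(x),u\rangle&=2Q(E,xu^T+ux^T),\label{eq:grad}\\
\langle\nabla^2f(x)u,u\rangle&=2Q(xu^T+ux^T)+4Q(E,uu^T).\label{eq:hess}
\end{align}
The simplest way to treat all copies of $x$ at once is to make $Q$ invariant under the orthogonal maps that fix $z$. Under this group, $\Sym^n$ splits into the two scalars $m$ and $\tr Y$, the vector $v$, and the traceless part of $Y$. The last two are inequivalent nontrivial irreducible representations. Hence the invariant forms are
\begin{equation}
Q_\inv(M)=am^2+2bm\tr Y+q(\tr Y)^2+g\|Y\|_F^2+2h\|v\|^2.\label{eq:inv}
\end{equation}
An invariant objective is constant along the sphere of copies, so it has no strict local minimum there. We break the symmetry with a tensor that singles out the chosen points.

\begin{lem}[Interpolation]\label{lem:interp}
There are absolute constants $c_0,B>0$ with the following property. If $k\in\{3,4\}$ and $N\le c_0d^{k-1}$, then with high probability there is a symmetric tensor $\Delta$ of order $k$ on $\R^d$ such that $\|\Delta\|_\inj\le B$ and, for all $i\le N$,
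\begin{equation}
\Delta y_i^{k-2}=y_iy_i^T+R_i,\qquad R_iy_i=0,\qquad\|R_i\|\le1/4.\label{eq:interp}
\end{equation}
\end{lem}

When $t=0$, an invariant form can make every copy second-order critical. A small multiple of $2\|v\|^2+\|Y\|_F^2-\langle\Delta,Y\otimes Y\rangle$, with $k=4$, then adds the missing curvature at each $x_i$ without changing the gradient.

When $t\ne0$, the form must couple the block $v$, which is linear in $y_i$, to the block $Y$, which is quadratic in $y_i$. A tensor of order $k=3$ provides the coupling, because it defines a linear map sending each $y_iy_i^T$ to $y_i$. Once $N\gg n^2$, linear and quadratic functions are nearly orthogonal on the sample. We show that no operator can then succeed.

\section{The number of prescribed local minima}

We now state Theorem~\ref{thm:informal} precisely. The proofs for this section and the next are in the Appendix.

\begin{thm}[Optimal number of points]\label{thm:count}
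Fix $\rho>0$ and $0<\phi<\pi$. Let $k=3$ if $\phi\ne\pi/2$, and $k=4$ if $\phi=\pi/2$. There are an absolute constant $c>0$, and constants $\delta<1$ and $C$ depending only on $\rho,\phi$, such that the following hold with high probability.
\begin{enumerate}
\item[(a)] If $N\le cn^{k-1}$, then there is an injective $\cA$ satisfying $(2,\delta)$-RIP for which $x_1,\ldots,x_N$ are all strict spurious local minima of (\ref{eq:prob}).
\item[(b)] If $N\ge Cn^{k-1}$, then there is no linear $\cA$ for which they are all strict spurious local minima.
\end{enumerate}
\end{thm}

The case $N=1$ gives back Theorem~\ref{thm:old}, apart from the explicit formula for $\delta$ in~\cite{ZJSL}: rotate $x_1$ onto $x$, and restrict to a subspace if $n$ is small. For $\phi\ne\pi/2$, the proof of (b) even prevents the points from all being spurious and second-order critical. For $\phi=\pi/2$, it applies as soon as $N>\binom{n+3}{4}/(n-2)$, which is about $n^3/24$.

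\section{Minimum $\delta$ with many spurious local minima}

Let $\phi=\pi/2$ and $\lambda=\rho^2$. Given the coefficients in (\ref{eq:inv}), write $e=q+g$. For $\mu\in[0,1]$ and $\nu=1-\mu$, define
\[
K_\mu=\begin{bmatrix}a\mu^2+2(b+h)\mu\nu+e\nu^2&b\mu+q\nu\\ b\mu+q\nu&e\end{bmatrix}.
\]
Let $\delta_\infty(\lambda)$ be the smallest $\delta$ for which there exist $a,b,q,g,h$ satisfying
\begin{gather}
b=\lambda e,\qquad a\le\lambda(b+h),\qquad aq\ge b^2,\label{eq:crit}\\
|g-1|\le\delta,\qquad|h-1|\le\delta,\qquad\|K_\mu-I\|\le\delta\quad\text{for all }\mu\in[0,1].\label{eq:ripinv}
\end{gather}
The conditions in (\ref{eq:crit}) express first-order optimality, second-order optimality and nonnegativity of $Q_\inv$. Those in (\ref{eq:ripinv}) express RIP. The dimension does not appear.

\begin{thm}[Sharp RIP threshold]\label{thm:delta}
For every $\lambda>0$, we have $\delta_\infty(\lambda)<1$. For fixed $\delta\in[0,1)$, the following hold with high probability, where $c>0$ is an absolute constant.
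\begin{enumerate}
\item[(a)] If $\delta>\delta_\infty(\lambda)$ and $N\le cn^3$, then some injective $(2,\delta)$-RIP operator makes $x_1,\ldots,x_N$ strict spurious local minima.
\item[(b)] If $\delta<\delta_\infty(\lambda)$ and $N/(n^2\log n)\to\infty$, then no $(2,\delta)$-RIP operator makes them all second-order critical.
\end{enumerate}
\end{thm}

Whether many points cost more than one depends on their length.

\begin{prop}[Values of the threshold]\label{prop:values}
If $\lambda\ge1$, then $\delta_\infty(\lambda)=\lambda/\sqrt{1+\lambda^2}$, and under any smaller RIP constant no copy of $x$ is a critical point. At $\lambda=1/2$, we have $1/2<\delta_\infty(1/2)<0.53$.
\end{prop}

The choice $\lambda=1/2$ is the geometry of the $(2,1/2)$-RIP counterexample in~\cite{ZJSL}. Thus there is an interval of RIP constants, independent of $n$, in which one such point can be second-order critical but $cn^3$ random ones cannot.

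\section{Conclusions}

A single RIP instance can have polynomially many spurious local minima at randomly prescribed locations. The optimal number has order $n^3$ for points orthogonal to the ground truth and order $n^2$ at every other angle. Imposing RIP with a suitable dimension-free constant does not change either order.

We have not determined the leading constants, or the sharp RIP threshold at oblique angles. Our results concern rank 1, and our operators use $n(n+1)/2$ measurements. In the orthogonal construction, the smallest Hessian eigenvalue may tend to zero as $n$ grows. We make no claim about how often a randomly initialized algorithm reaches the prescribed points.

\appendix
\section{Proofs of Main Results}

Throughout, $d$ is large and $c,C$ denote positive absolute constants that may change from line to line. An event is \emph{negligible} if its probability is at most $\exp(-d^c)$. A union of polynomially many negligible events is negligible. The unit sphere of $\R^d$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. We use five standard results.

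\begin{enumerate}
\item[(F1)] \emph{Hypercontractivity}~\cite{Beckner}. A scalar or vector-valued polynomial $P$ of degree at most $j$ on the sphere satisfies $\|P\|_{L^p}\le(p-1)^{j/2}\|P\|_{L^2}$ for $p\ge2$.
\item[(F2)] \emph{Freedman's inequality}~\cite{Freedman}. Consider martingale differences bounded by $u$, whose conditional variances sum to at most $V$. With probability at least $1-2\exp(-r)$, all partial sums are at most $C(\sqrt{Vr}+ur)$ in absolute value.
\item[(F3)] \emph{Wiener chaos}~\cite{NP}. Let $w$ be a standard Gaussian vector, and let $I_j(T)$ be the multiple Wiener integral of a symmetric tensor of order $j$. Integrals of different orders are orthogonal, $\E I_j(T)^2=j!\|T\|_F^2$, and $I_j(T)=T(w)$ when $T$ is traceless. Moreover,
\[
I_j(T)I_j(T')=\sum_{l=0}^jl!\binom jl^2I_{2j-2l}(\operatorname{sym}(T\otimes_lT')),
\]
where $\otimes_l$ contracts $l$ pairs of indices.
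\item[(F4)] \emph{Convex concentration}~\cite{BLM}. A convex $1$-Lipschitz function of independent random signs exceeds its mean by $r$ with probability at most $\exp(-cr^2)$.
\item[(F5)] \emph{Matrix Chernoff bound}~\cite{Tropp}. Let $\psi_i\in\R^D$ be independent with $\E\psi_i\psi_i^T=I$ and $\|\psi_i\|^2=D$. For $0<\epsilon<1$, we have $\|N^{-1}\sum_{i\le N}\psi_i\psi_i^T-I\|\le\epsilon$ with probability at least $1-2D\exp(-c\epsilon^2N/D)$.
\end{enumerate}

\subsection{Technical lemmas}

The first lemma computes the RIP constant of an invariant form.

\begin{lem}\label{lem:rip}
For every $n\ge3$, condition (\ref{eq:ripinv}) holds if and only if $|Q_\inv(M)-\|M\|_F^2|\le\delta\|M\|_F^2$ for all $M\in\Sym^n$ of rank at most $2$.
\end{lem}
\begin{proof}
Every plane has an orthonormal basis $u=(\sqrt\mu,\sqrt\nu\,y)$, $u'=(0,y')$ with $y,y'$ orthonormal. A symmetric matrix with range in this plane is
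\[
M=p_1uu^T+p_2u'u'^T+p_3(uu'^T+u'u^T)/\sqrt2,\qquad\|M\|_F^2=p_1^2+p_2^2+p_3^2.
\]
Here $m=p_1\mu$, $\tr Y=p_1\nu+p_2$, $\|Y\|_F^2=p_1^2\nu^2+p_2^2+p_3^2\nu$ and $2\|v\|^2=2p_1^2\mu\nu+p_3^2\mu$. Substitution gives $Q_\inv(M)=(p_1,p_2)K_\mu(p_1,p_2)^T+(h\mu+g\nu)p_3^2$.
\end{proof}

The second shows that linear and quadratic forms become nearly orthogonal on a large sample.

\begin{lem}\label{lem:angle}
Let $N\ge d^2$. Let $\mathcal L,\mathcal Q\subseteq\R^N$ consist of the values at $y_1,\ldots,y_N$ of linear forms and of quadratic forms, respectively. With high probability,
\[
|\langle u,u'\rangle|\le C(d^2/N)^{1/4}\|u\|\|u'\|\qquad\text{for all }u\in\mathcal L,\ u'\in\mathcal Q.
\]
\end{lem}
\begin{proof}
Let $F$ have rows $y_i^T$, and let $P$ be the orthogonal projection onto $\mathcal Q$. By (F5), $F^TF\succeq(N/2d)I$ with high probability. It suffices to show that $\|PF\|\le CN^{1/4}$.

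For a unit vector $w$, the variable $\sqrt d\langle y,w\rangle$ is subgaussian and $|\langle y,w\rangle|\le1$. Hence
\[
\E\exp(cd\langle y,w\rangle^4)\le1+cd\,\E\big[\langle y,w\rangle^4\exp(cd\langle y,w\rangle^2)\big]\le1+C/d.
\]
By Markov's inequality, $\sum_i\langle y_i,w\rangle^4\le CN/d^2$ with probability at least $1-\exp(-3d)$. The fourth root of this sum is a seminorm in $w$. A $1/2$-net therefore extends the bound to all unit $w$, with high probability.

Condition on the pairs $\{\pm y_i\}$. These determine $P$ and the preceding event, and leave independent random signs. Since $\sum_iP_{ii}^2\le\tr P\le d^2$, the conditional expectation satisfies
\[
\E\|PFw\|^2=\sum_iP_{ii}\langle y_i,w\rangle^2\le d\,(CN/d^2)^{1/2}\le C\sqrt N.
\]
The function $\|PFw\|$ is convex and $1$-Lipschitz in the signs. Now (F4) and a $1/2$-net give $\|PF\|\le C(N^{1/4}+\sqrt d)\le CN^{1/4}$ with high probability.
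\end{proof}

The third bounds a matrix martingale without losing a logarithm.

\begin{lem}\label{lem:mart}
Let $Y_1,\ldots,Y_N\in\Sym^d$ be martingale differences, with $N\le d^3$. Let $\|\cdot\|_\sharp$ be either the Frobenius or the nuclear norm. Suppose that, conditionally on the past,
\[
\|\langle T,Y_j\rangle\|_{L^p}\le p^3\sigma\|T\|_\sharp,\qquad\big\|\|Y_j\|_\sharp\big\|_{L^p}\le p^3\sigma d\qquad\text{for all }T\in\Sym^d,\ p\ge2.
\]
Then $\max_j\|\sum_{i\le j}Y_i\|\le C\sigma\sqrt{Nd}+o(\sigma d^{3/2})$ outside a negligible event.
\end{lem}
\begin{proof}
Take $\sigma=1$. If $\|\xi\|_{L^p}\le p^3$ for all $p\ge2$, then $\Pr(|\xi|>u)\le\exp(-cu^{1/3})$ for large $u$. Fix a unit vector $w$, let $\xi_j=w^TY_jw$, and call $j$ \emph{large} if $|\xi_j|>d^{1/4}$.

Replace the large terms by zero. The resulting variables have conditional variances at most $C$, and their conditional means are smaller than any power of $1/d$. By (F2), their partial sums are at most $C(\sqrt{Nd}+d^{5/4})$ in absolute value, with probability at least $1-2\exp(-3d)$. Put $\gamma=1/24$ and $\ell=\lceil d^{1-\gamma}\rceil$. The probability that at least $\ell$ indices are large is at most $(N\exp(-cd^{2\gamma}))^\ell\le\exp(-3d)$. Outside a negligible event, both bounds hold for every $w$ in a $1/4$-net.

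It remains to bound the large terms. Outside a negligible event, the hypotheses give $\|Y_j\|_\sharp\le d^{1+\gamma/4}$ for all $j$, and $|\langle Y_i,Y_j\rangle|\le d^{\gamma/4}\|Y_i\|_\sharp$ for all $i<j$. Every set $J$ of at most $\ell$ indices then satisfies
\[
\Big\|\sum_{j\in J}Y_j\Big\|_F^2\le\ell d^{2+\gamma/2}+\ell^2d^{1+\gamma/2}=o(d^3).
\]
Adding the two contributions proves the bound on the net. Passing to the spectral norm costs a factor of $2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}

Let $\cH$ be the space of traceless symmetric tensors of order $k$. It is an irreducible representation of $O(d)$, of dimension $D=(1+o(1))d^k/k!$. Put $\theta=d/D$ and assume $N\theta\le\alpha\le1/4$. We will choose absolute constants in this order: a large $B\ge1$, a small $\eta\le1$, and a small $\alpha$. The constants $c,C$ do not depend on these choices.

\paragraph{Step 1: Normalizing the constraints.}
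For a unit vector $y$, let $J_yT=Ty^{k-1}$ on $\cH$. By symmetry, $J_yJ_y^*=a_d^{-2}yy^T+b_d^{-2}(I-yy^T)$ for scalars $a_d,b_d$. For a unit tensor $T\in\cH$, Schur's lemma and (F3) give
\[
\frac{a_d^{-2}}{D}=\E\,T(y)^2=\frac{k!}{\E\|w\|^{2k}},\qquad
\frac{a_d^{-2}+(d-1)b_d^{-2}}{D}=\E\|J_yT\|^2=\frac{(k-1)!}{\E\|w\|^{2k-2}}.
\]
Thus we may take $a_d\to1$ and $b_d\to\sqrt k$. Define $L_y=(a_dyy^T+b_d(I-yy^T))J_y$. Then $L_yL_y^*=I$, and $\E L_y^*L_y=\theta I$ by Schur's lemma. By (F1), for $\|T\|_F\le1$ and $p\ge2$,
\begin{equation}
\|L_yT\|_{L^p}\le\min\{1,Cp^{(k-1)/2}\sqrt\theta\}\le Cp/d,\qquad\|T(y)\|_{L^p}\le Cp^2D^{-1/2}.\label{eq:Lmom}
\end{equation}
The equation $\Delta y^{k-1}=y$ is equivalent to $L_y\Delta=a_dy$.

\paragraph{Step 2: Each new constraint is well conditioned.}
Let $\Pi_j$ be the orthogonal projection of $\cH$ onto $\bigcap_{i\le j}\ker L_{y_i}$. Put $S_j(y)=L_y\Pi_jL_y^*$ and $\beta_j=1-j\theta$. We claim that for each fixed $y$, outside a negligible event,
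\begin{equation}
\|S_j(y)-\beta_jI\|\le d^{-1/2}\qquad\text{for all }j\le N.\label{eq:S}
\end{equation}
Write $\Sigma_i=S_{i-1}(y_i)$. Let $i_*$ be the first index with $\|\Sigma_i-\beta_{i-1}I\|>d^{-1/2}$. For $i<i_*$,
\[
\Pi_i=\Pi_{i-1}-\Pi_{i-1}L_{y_i}^*\Sigma_i^{-1}L_{y_i}\Pi_{i-1},\qquad S_i(y)=S_{i-1}(y)-W_i^T\Sigma_i^{-1}W_i,
\]
where $W_i=L_{y_i}\Pi_{i-1}L_y^*$.

For every $i\le N$, the matrix $X_i=W_i^TW_i$ has conditional mean $\theta S_{i-1}(y)\preceq\theta I$. By (\ref{eq:Lmom}), the conditional $L^p$ norm of $w^TX_iw$ is at most $Cp^3\theta$ for every unit $w$. Therefore $Y_i=(X_i-\theta S_{i-1}(y))/\beta_{i-1}$ satisfies the hypotheses of Lemma~\ref{lem:mart} with the nuclear norm and $\sigma=C\theta$. For the first hypothesis, diagonalize $T$. For the second, note that the nuclear norm of $X_i$ is its trace. Since $\theta\le Cd^{-2}$, outside a negligible event all partial sums of the $Y_i$ have norm at most $\epsilon=(C\sqrt\alpha+o(1))d^{-1/2}$.

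For $j<i_*$, the error $Z_j=S_j(y)-\beta_jI$ satisfies
\[
Z_j=-\sum_{i\le j}Y_i-\theta\sum_{i\le j}\frac{Z_{i-1}}{\beta_{i-1}}-\sum_{i\le j}W_i^T(\Sigma_i^{-1}-\beta_{i-1}^{-1}I)W_i.
\]
The last sum lies between $\pm2d^{-1/2}\sum_{i\le j}X_i/\beta_{i-1}$ in the semidefinite order. Its norm is thus at most $2d^{-1/2}(\epsilon+2\alpha)$. For small $\alpha$, induction gives
\[
\|Z_j\|\le\epsilon+2\alpha d^{-1/2}+2(\epsilon+2\alpha)d^{-1/2}\le d^{-1/2}\qquad(j<i_*,\ j\le N).
\]
Hence the event $\{j<i_*,\ \|Z_j\|>d^{-1/2}\}$ is negligible, uniformly in $y$. It depends only on $y$ and $y_1,\ldots,y_j$, so we may substitute the independent point $y=y_{j+1}$. This shows that $\{i_*=j+1\}$ is negligible. Summing over $j<N$ proves (\ref{eq:S}).

\paragraph{Step 3: Adding one point at a time.}
We define $\Delta_0=0$ and $\Delta_j=\Delta_{j-1}+\Gamma_j$ as follows. Condition on $y_1,\ldots,y_{j-1}$, and drop the index $j-1$ from $\Pi,S,\beta,\Delta$. Let
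\[
G_j=\{y:\ \|S(y)-\beta I\|\le d^{-1/2},\ \|\Delta y^{k-2}\|\le\eta\}.
\]
Call step $j$ \emph{active} if $\|\Delta\|_\inj\le B$ and $G_j$ has measure at least $1/2$. Set $\Gamma_j=0$ if the step is inactive or $y_j\notin G_j$. Otherwise set
\[
\Gamma_j=\Pi L_{y_j}^*S(y_j)^{-1}r(y_j)-U,\qquad r(y)=a_dy-L_y(\Delta-U),
\]
where the centering term $U$ solves
\begin{equation}
U=\E_y\big[\Pi L_y^*S(y)^{-1}r(y)\,\big|\,y\in G_j\big].\label{eq:U}
\end{equation}
To see that $U$ exists, note that $\E[L_y^*L_y\mid G_j]\preceq2\theta I$. On $G_j$ we also have $\|S(y)^{-1}\|\le2$ and $\|a_dy-L_y\Delta\|\le C$. By Cauchy--Schwarz, the right side of (\ref{eq:U}) is a $4\theta$-Lipschitz function of $U$, with norm at most $C\sqrt\theta$ at $U=0$. It has a unique fixed point, which lies in the range of $\Pi$ and satisfies $\|U\|_F\le C\sqrt\theta$. In particular, $\|r(y)\|\le C$ on $G_j$.

By (\ref{eq:U}), $(\Delta_j)$ is a martingale. Since $\Gamma_j$ lies in the range of $\Pi$, it does not disturb the earlier constraints. If the step is active and $y_j\in G_j$, then $L_{y_j}\Delta_j=a_dy_j$.

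\paragraph{Step 4: Moments of an increment.}
We claim that for every tensor $T$ with $\|T\|_F\le1$, the variable $\xi=\langle T,\Gamma_j\rangle$ satisfies, conditionally on the past,
\begin{equation}
\|\xi\|_{L^p}\le Cp/d\qquad\text{and}\qquad\|\xi\|_{L^p}\le p^3\sigma,\quad\text{where }\sigma=CBD^{-1/2}.\label{eq:xi}
\end{equation}
We may assume that the step is active and, by projecting, that $T$ is in the range of $\Pi$. Then $\xi=1_{G_j}(\zeta-\E[\zeta\mid G_j])$, where $\zeta=\langle L_yT,S(y)^{-1}r(y)\rangle$ and $y=y_j$. Consequently,
\begin{equation}
\|\xi\|_{L^p}\le2\|1_{G_j}(\zeta-\zeta_0)\|_{L^p}\qquad\text{for every constant }\zeta_0.\label{eq:center}
\end{equation}
Taking $\zeta_0=0$ and using (\ref{eq:Lmom}) proves the first bound.

For the second, let $P(y)=\langle Ty^{k-1},\Delta y^{k-1}\rangle$. We have
\[
\langle L_yT,r(y)\rangle=a_d^2T(y)-b_d^2P(y)+(b_d^2-a_d^2)T(y)\Delta(y)+\langle L_yT,L_yU\rangle.
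\]
On $G_j$, it follows that
\begin{equation}
|\zeta+b_d^2P(y)/\beta|\le C\big(|T(y)|+d^{-1/2}\|L_yT\|\big).\label{eq:zeta}
\end{equation}
By (\ref{eq:Lmom}), the right side has $L^p$ norm at most $Cp^2D^{-1/2}$.

We next bound the variance of $P$. Slicing along $l-1$ indices writes any unit tensor of order $l$ as a sum of rank-1 tensors whose norms add up to at most $d^{(l-1)/2}$. Hence, for $1\le l<k$, the $d^l\times d^{k-l}$ matrix obtained by flattening $\Delta$ has spectral norm at most $d^{(k-2)/2}B$. Apply the product formula (F3) to each coordinate of $Tw^{k-1}$ and $\Delta w^{k-1}$, and sum over the coordinates. This gives
\[
\Var P(w)\le C\sum_{l=1}^{k-1}\|T\otimes_l\Delta\|_F^2\le CB^2d^{k-2}.
\]
As $P$ is homogeneous of degree $2k-2$, conditioning on $\|w\|$ gives
\[
\Var P(w)\ge\E\|w\|^{4k-4}\cdot\Var P(y)\ge d^{2k-2}\Var P(y).
\]
So $\Var P(y)\le CB^2/D$, and (F1) yields $\|P-\E P\|_{L^p}\le Cp^3BD^{-1/2}$. Combining this with (\ref{eq:center}) and (\ref{eq:zeta}), for $\zeta_0=-b_d^2\,\E P/\beta$, proves the second bound.

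\paragraph{Step 5: Every step succeeds.}
The first bound in (\ref{eq:xi}) gives $\E\exp(2c_1d|\xi|)\le2$ for an absolute $c_1>0$. Cauchy--Schwarz and the second bound, with $p=4$, then give
\[
\E\exp(c_1d\xi)\le1+(c_1d)^2\,\E\big[\xi^2\exp(c_1d|\xi|)\big]\le\exp(Cd^2\sigma^2).
\]
Fix $B=\max\{1,30/c_1\}$. Since $Nd^2\sigma^2\le CB^2\alpha d$, the maximal inequality for nonnegative supermartingales shows, for small $\alpha$, that
\[
\Pr\Big(\max_j\langle T,\Delta_j\rangle>B/2\Big)\le\exp(-15d+d).
\]
Apply this to the tensors $T=u_1\otimes\cdots\otimes u_k$ whose factors lie in a $1/8$-net. There are at most $17^{4d}\le\exp(12d)$ of them, and they determine the injective norm within a factor of $2$. Thus $\max_j\|\Delta_j\|_\inj\le B$ outside a negligible event.

For fixed $y$, the matrices $\Gamma_jy^{k-2}$ satisfy the hypotheses of Lemma~\ref{lem:mart} with the Frobenius norm. The first follows from (\ref{eq:xi}), and the second from Minkowski's inequality over the $d^2$ entries. For small $\alpha$, outside a negligible event,
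\begin{equation}
\max_j\|\Delta_jy^{k-2}\|\le CB\sqrt\alpha+o(1)\le\eta.\label{eq:noise}
\end{equation}
By (\ref{eq:S}), (\ref{eq:noise}) and Fubini's theorem, the expected measure of the complement of $G_j$ is at most $\exp(-d^c)$. So, outside a negligible event, every step is active and every $y_j$ lies in $G_j$. Then $\Delta_Ny_i^{k-1}=y_i$ for all $i$.

\paragraph{Step 6: Curvature at the chosen points.}
Write $\Delta_N=\Delta_{i-1}+\Gamma_i+(\Delta_N-\Delta_i)$. Since $y_i\in G_i$, we have $\|\Delta_{i-1}y_i^{k-2}\|\le\eta$. Conditionally on $y_1,\ldots,y_i$, the argument for (\ref{eq:noise}) applies to the later increments with $y=y_i$. It gives $\|(\Delta_N-\Delta_i)y_i^{k-2}\|\le\eta$ outside a negligible event.

For the middle term, use the notation of Step 3 with $j=i$ and $y=y_i$. Then
\[
\|S(y)^{-1}r(y)-y\|\le C(\alpha+\eta)+o(1),\qquad\|(I-\Pi)L_y^*y\|_F^2=1-y^TS(y)y\le\alpha+o(1).
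\]
Also, $L_y^*y$ and $y^{\otimes k}$ are unit tensors with inner product $1/a_d\to1$, because the former is $a_d$ times the projection of the latter onto $\cH$. Hence $\|\Gamma_i-y_i^{\otimes k}\|_F\le C(\sqrt\alpha+\eta)+o(1)$.

It follows that $R_i=\Delta_Ny_i^{k-2}-y_iy_i^T$ has norm at most $C(\sqrt\alpha+\eta)+o(1)$. This is at most $1/4$ when $\eta$ and $\alpha$ are small. Step 5 gives $R_iy_i=0$, so $\Delta_N$ is the required tensor.\qed

\subsection{Proof of Theorem~\ref{thm:delta}}

The coefficients $(a,b,q,g,h)=(4\lambda^2,2\lambda,1,1,2\lambda)$ satisfy (\ref{eq:crit}) and give a positive definite form on $\Sym^3$. After rescaling, Lemma~\ref{lem:rip} shows that they satisfy (\ref{eq:ripinv}) for some $\delta<1$. The feasible set with $\delta\le1$ is compact, so the minimum $\delta_\infty(\lambda)<1$ is attained.

\paragraph{Part (a).}
Take optimal coefficients. Then $a,e,g,h>0$ and $aq\ge b^2$, so $Q_\inv$ is positive definite on $\Sym^n$. Its objective at a point $(r,w)\in\R\times\R^d$ is
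\[
a(r^2-1)^2+2b(r^2-1)\|w\|^2+e\|w\|^4+2hr^2\|w\|^2.
\]
At $x_i=(0,\sqrt\lambda\,y_i)$, the gradient vanishes because $b=\lambda e$. The Hessian is block diagonal, with blocks $4(\lambda(b+h)-a)\ge0$ and $8\lambda e\,y_iy_i^T$.

Take $\Delta$ from Lemma~\ref{lem:interp} with $k=4$, and set
\[
Q(M)=Q_\inv(M)+\epsilon\big(2\|v\|^2+\|Y\|_F^2-\langle\Delta,Y\otimes Y\rangle\big).
\]
This adds $\epsilon$ times $2r^2\|w\|^2+\|w\|^4-\Delta(w)$ to the objective. By (\ref{eq:interp}), the latter function has zero gradient at $x_i$. Its Hessian is block diagonal, with blocks $4\lambda$ and
\[
\lambda\big(4(I-y_iy_i^T)-12R_i\big)\succeq\lambda(I-y_iy_i^T).
\]
Thus every $x_i$ is a strict local minimum for every $\epsilon>0$. For sufficiently small $\epsilon$, the form $Q$ is still positive definite, so it comes from an injective operator and every $x_i$ is spurious. By Lemma~\ref{lem:rip}, it also satisfies $(2,\delta)$-RIP for small $\epsilon$.

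\paragraph{Part (b).}
Let $\psi(y)$ list an orthonormal basis for the polynomials of degree at most $2$ on the sphere. By rotation invariance, $\|\psi(y)\|^2$ equals the dimension of this space, which is at most $n^2$. By (F5), there is a sequence $\epsilon_n\to0$ such that, with high probability,
\begin{equation}
\Big|\frac1N\sum_iP(y_i)^2-\E P(y)^2\Big|\le\epsilon_n\E P(y)^2\qquad\text{whenever }\deg P\le2.\label{eq:emp}
\end{equation}
Suppose that (\ref{eq:emp}) holds, and that a normalized $(2,\delta)$-RIP form $Q$ makes every $x_i$ second-order critical. Average $Q$ over the orthogonal maps that fix $z$. The average has the form (\ref{eq:inv}). It satisfies RIP, and hence (\ref{eq:ripinv}). It is also positive semidefinite, and testing it on matrices with $v=0$ and $Y$ a multiple of $I$ gives $a(q+g/d)\ge b^2$.

With $\hat y=(0,y)$, define
\begin{equation}
M_0=zz^T,\qquad M_1(y)=z\hat y^T+\hat yz^T,\qquad M_2(y)=\hat y\hat y^T.\label{eq:M}
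\end{equation}
Then $Q(M_0)=a$, $\E Q(M_1)=2h$, $\E Q(M_2)=e$ and $\E Q(M_0,M_2)=b$. Each of $Q(M_1)$, $Q(M_2)$ and $Q(M_0+M_2)$ is bounded by $4$ and is a sum of squares of polynomials of degree at most $2$. By (\ref{eq:emp}) and polarization, the three expectations differ from their sample averages by $O(\epsilon_n)$.

Use (\ref{eq:grad}) with $u=\hat y_i$ and (\ref{eq:hess}) with $u=z$. At every $y_i$, they give
\[
Q(M_0,M_2)=\lambda Q(M_2),\qquad\lambda Q(M_1)+2\lambda Q(M_0,M_2)\ge2a.
\]
Averaging over $i$ shows that (\ref{eq:crit}) holds up to errors $O(\epsilon_n+1/d)$. If this were possible for infinitely many $n$, then a limit point of the bounded coefficients would satisfy (\ref{eq:crit}) and (\ref{eq:ripinv}). This contradicts $\delta<\delta_\infty(\lambda)$.\qed

\subsection{Proof of Theorem~\ref{thm:count}}

\paragraph{The case $t=0$.}
Part (a) follows from Theorem~\ref{thm:delta}. For (b), let $\mathcal P$ be the space of polynomials of degree at most $4$ on $\R^d$. Consider the tuples $(P,y_1,\ldots,y_N)$ in which $P\in\mathcal P$ and every $y_i$ is a nondegenerate critical point of $P$ on the unit sphere. By the implicit function theorem, this set is locally a graph over $\mathcal P$, so it is a manifold of dimension $\binom{d+4}{4}$. Its projection onto $(y_1,\ldots,y_N)$ has measure zero when $N(d-1)>\binom{d+4}{4}$. If all $x_i$ are strict local minima of some $f$, then $P(y)=f(0,sy)$ gives such a tuple. This proves (b).

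\paragraph{Part (a) for $t\ne0$.}
Take $\Delta$ from Lemma~\ref{lem:interp} with $k=3$, and let $\Psi Y\in\R^d$ be the contraction of $\Delta$ with the matrix $Y$. Define
\[
p_1=\frac{t^2-2/3}{s^2},\qquad p_2=\frac{1/3-2t^2}{s^2},\qquad p_3=\frac1{3s^2},\qquad\text{so that}\quad p_1+p_2+p_3=-\frac{t^2}{s^2}.
\]
Whenever $u^Tw>0$, the matrix $ww^T/(u^Tw)+I-uu^T/\|u\|^2$ is positive definite and maps $u$ to $w$. Hence there are positive definite $2\times2$ matrices $G,H$, depending only on $t,s$, with
\[
G\begin{bmatrix}t^2-1\\ s^2\end{bmatrix}=\begin{bmatrix}-1\\ p_1\end{bmatrix},\qquad
H\begin{bmatrix}ts\\ s^2\end{bmatrix}=\begin{bmatrix}2t/s\\ p_2\end{bmatrix};
\]
in both cases the inner product equals $1/3$. Set
\begin{align*}
Q_0(M)&=(m,\tr Y)G(m,\tr Y)^T+H_{11}\|v\|^2+2H_{12}\langle v,\Psi Y\rangle+H_{22}\|\Psi Y\|^2+\frac{p_3}{s^2}\|Y\|_F^2,\\
Q(M)&=Q_0(M)+\tau\|v-(t/s)\Psi Y\|^2.
\end{align*}
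As in~\cite{ZJSL}, the last term is a large multiple of a form that vanishes on the residual. Here it vanishes on all $N$ residuals at once.

On all of $\Sym^n$, we have $Q_0(M)\ge\kappa_1\|M\|_F^2$. If $M$ has rank at most $2$, then so does $Y$, which gives $|\tr Y|\le\sqrt2\|Y\|_F$ and $\|\Psi Y\|\le\sqrt2B\|Y\|_F$. Hence $Q(M)\le\kappa_2(1+\tau)\|M\|_F^2$ for such $M$. The constants $\kappa_1,\kappa_2>0$ depend only on $t,s$. It remains to show that each $x_i$ is a strict local minimum for some $\tau$ depending only on $t,s$.

Fix $i$, and write $x,y,R$ for $x_i,y_i,R_i$. The residual $E$ has blocks $t^2-1$, $tsy$ and $s^2yy^T$, and $\Psi(s^2yy^T)=s^2y$. Therefore
\[
Q(E,M)=Q_0(E,M)=-m+\frac{2t}{s}\langle y,v\rangle+p_1\tr Y+p_2\langle y,\Psi Y\rangle+p_3y^TYy.
\]
Let $u=(u_0,u_1y+w)$ with $w\perp y$, and let $M=xu^T+ux^T$. By (\ref{eq:interp}),
\[
m=2tu_0,\qquad v=(su_0+tu_1)y+tw,\qquad\tr Y=y^TYy=2su_1,\qquad\Psi Y=2s(u_1y+Rw).
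\]
Since $Rw\perp y$, we obtain $Q(E,M)=-2tu_0+(2t/s)(su_0+tu_1)-2t^2u_1/s=0$. Thus $x$ is critical for both $Q_0$ and $Q$.

By (\ref{eq:hess}) and Cauchy--Schwarz, the Hessian $H_0$ associated with $Q_0$ has norm bounded in terms of $t,s$, since all matrices involved have rank at most $2$. Criticality gives $Q_0(E,xx^T)=0$, so $x^TH_0x=8Q_0(xx^T)\ge8\kappa_1\rho^4$. The last term of $Q$ adds to $u^TH_0u$ the quantity
\[
2\tau\|(su_0-tu_1)y+t(I-2R)w\|^2\ge2\tau\Big((su_0-tu_1)^2+\frac{t^2}{4}\|w\|^2\Big)\ge\frac{\tau t^2}{2}\|u_\perp\|^2,
\]
where $u_\perp$ is the component of $u$ orthogonal to $x$. Taking a Schur complement with respect to the direction $x$ shows that the full Hessian is positive definite once $\tau$ exceeds a constant depending only on $t,s$.

\paragraph{Part (b) for $t\ne0$.}
Choose $\gamma\in(0,1)$ with $\gamma/(1-\gamma)<8t^4$. If $N/n^2$ is large enough in terms of $t$, then with high probability the conclusion of Lemma~\ref{lem:angle} holds with factor $\gamma$. Suppose that on this event some $\cA$ makes every $x_i$ second-order critical. We show that $f(x_i)=0$ for all $i$.

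Using (\ref{eq:M}), let $F_0,F_1,F_2$ be the matrices whose $i$-th rows are $\cA(M_0)$, $\cA(M_1(y_i))$ and $\cA(M_2(y_i))$. The columns of $F_1$ lie in $\mathcal L$. Those of $F_0$ and $F_2$ lie in $\mathcal Q$, because $\|y_i\|^2=1$. Put
\[
V=(t^2-1)F_0+s^2F_2,\qquad W=\frac{s}{2t}F_1,\qquad F=V+2t^2W.
\]
Then $|\langle V,W\rangle|\le\gamma\|V\|_F\|W\|_F$. The rows of $F$ are the measured residuals, so $\omega=\|F\|_F^2$ equals $\sum_if(x_i)$.

Sum (\ref{eq:grad}) and (\ref{eq:hess}) over $i$, using the direction $(u_0,u_1y_i)$ at $x_i$. With $F_u=2tu_0F_0+(su_0+tu_1)F_1+2su_1F_2$, we obtain
\begin{equation}
\langle F,F_u\rangle=0,\qquad\|F_u\|_F^2+2\langle F,u_0^2F_0+u_0u_1F_1+u_1^2F_2\rangle\ge0\label{eq:sum}
\end{equation}
for all $u_0,u_1$. The first condition, together with $\langle F,F\rangle=\omega$, forces
\[
\langle F,F_0\rangle=-\omega,\qquad\langle F,F_1\rangle=2\omega t/s,\qquad\langle F,F_2\rangle=-\omega t^2/s^2.
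\]
In particular $\langle F,W\rangle=\omega$, and the second condition reads $\|F_u\|_F^2\ge2\omega(u_0-tu_1/s)^2$. Take $u_0=(t^2-1)/(2t)$ and $u_1=s/2$. Then $F_u=F-W$, so $\|W\|_F^2-\omega\ge\omega/(2t^2)$. Since $\omega=\langle V,W\rangle+2t^2\|W\|_F^2$, this gives
\[
2t^2\omega\le-\langle V,W\rangle\le\gamma\|V\|_F\|W\|_F.
\]
On the other hand, $\omega=\|V+2t^2W\|_F^2\ge4t^2(1-\gamma)\|V\|_F\|W\|_F$. Together these yield $8t^4(1-\gamma)\omega\le\gamma\omega$. By the choice of $\gamma$, we have $\omega=0$.\qed

\subsection{Proof of Proposition~\ref{prop:values}}

For a scalar $r$, expanding with $\mu+\nu=1$ gives $\det(K_\mu-rI)=A_r\mu^2+2B_r\mu\nu+C_r\nu^2$, where
\[
A_r=(e-r)(a-r)-b^2,\qquad B_r=(e-r)(b+h-r)-bq,\qquad C_r=(e-r)^2-q^2.
\]
If $r_-<e<r_+$, then $r_-I\preceq K_\mu\preceq r_+I$ holds exactly when this determinant is nonnegative at both $r_-$ and $r_+$.

\paragraph{The case $\lambda\ge1$.}
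Suppose that $(0,\sqrt\lambda\,y)$ is critical for a normalized $(2,\delta)$-RIP form. Let $K$ be the matrix of that form on the orthonormal pair $M_0,M_2(y)$. Then $\|K-I\|\le\delta$, and the second entry of $K(-1,\lambda)^T$ vanishes by (\ref{eq:grad}). The second entry of $(K-I)(-1,\lambda)^T$ is therefore $-\lambda$, so $\lambda\le\delta\sqrt{1+\lambda^2}$. This is the first-order bound of~\cite{ZJSL}. Applied to $Q_\inv$, it gives $\delta_\infty(\lambda)\ge\lambda/\sqrt{1+\lambda^2}$.

For the reverse inequality, put $\delta=\lambda/\sqrt{1+\lambda^2}$ and
\[
a=1+\delta^2,\qquad e=1-\delta^2,\qquad b=\delta\sqrt{1-\delta^2},\qquad q=b^2/a,\qquad g=e-q,\qquad h=a-b.
\]
These satisfy (\ref{eq:crit}), because $a=b+h$ and $\lambda\ge1$. We have $0\le q\le\min\{b,\delta-\delta^2\}$ and $0\le b\le\delta$, so $|g-1|\le\delta$ and $|h-1|\le\delta$. At $r=1\pm\delta$, we find $A_r=0$, $B_r=b(b-q)\ge0$ and $C_r\ge0$. Hence (\ref{eq:ripinv}) holds.

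\paragraph{The case $\lambda=1/2$.}
The coefficients $(a,b,q,g,h)=(63,26,11,41,100)$ satisfy (\ref{eq:crit}). At $r=30.9$, we have $A_r=1.31$ and $B_r,C_r>0$. At $r=100$, we have $(A_r,B_r,C_r)=(1100,-1534,2183)$ and $B_r^2<A_rC_r$. Thus $g$, $h$ and the eigenvalues of every $K_\mu$ lie in $[30.9,100]$. Rescaling gives $\delta_\infty(1/2)\le69.1/130.9<0.53$.

Finally, suppose that (\ref{eq:crit}) and (\ref{eq:ripinv}) hold with $\lambda=\delta=1/2$. The off-diagonal entry of $K_1$ is $b=e/2$, so $e\le1$. Also $e\ge1/2$ and $a\le(b+h)/2\le(e+3)/4$. The condition $A_{1/2}\ge0$ then gives $(e-\frac12)(e+1)\ge e^2$, that is, $e\ge1$. Equality must hold throughout, so $a=e=1$, $b=1/2$ and $h=3/2$. Now $A_{3/2}=0$ and $B_{3/2}=-1/4-q/2<0$. Hence $\det(K_\mu-\frac32I)<0$ for small $\nu>0$, contradicting (\ref{eq:ripinv}). Since the minimum is attained, $\delta_\infty(1/2)>1/2$.\qed

\end{document}
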